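# A Short Proof of the Regret Bounds for Online Bregman Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online bilevel optimization models nested learning problems whose objectives change from round to round. For the nonconvex–strongly convex case, Bohne, Rosenberg, Kazantsev and Polak proposed the online Bregman bilevel optimizer (OBBO) and stated a bilevel local regret of $O(T/w+V_{1,T}+\kappa_g^2H_{2,T})$. We give a short, self-contained proof of this theorem. One summation by parts bounds the movement of the outer iterates, however inaccurate the hypergradients are, and the regret bound then follows from the triangle inequality. The argument gives the stronger rate $O(T/w+\kappa_g^2H_{2,T}/T)$ for every outer step size. It also proves the stated rate for the stochastic optimizer (SOBBO), again without the term $V_{1,T}$. It avoids a descent inequality in the original proof that does not hold in general for $w>1$, and an example shows that its dependence on the diameter of the domain is necessary.

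## 1 Introduction

Online bilevel optimization (OBO) describes tasks such as hyperparameter tuning and meta-learning on streaming data [12, 14]. In round $t=1,\dots,T$ the learner faces the problem

$$
\min_{\lambda\in\mathcal X}\ F_t(\lambda)+h(\lambda),\qquad F_t(\lambda):=f_t\big(\lambda,\widehat\beta_t(\lambda)\big),\qquad \widehat\beta_t(\lambda):=\arg\min_{\beta\in\mathbb R^{d_2}}g_t(\lambda,\beta), \tag{1}
$$

where $\mathcal X\subseteq\mathbb R^{d_1}$, the regularizer $h$ is convex and possibly nonsmooth, and $g_t$ is strongly convex in $\beta$. In the stochastic problem, $f_t=\mathbb E_\epsilon f_t(\cdot,\cdot,\epsilon)$ and $g_t=\mathbb E_\zeta g_t(\cdot,\cdot,\zeta)$ are available only through samples.

The OBBO algorithm of Bohne, Rosenberg, Kazantsev and Polak [4] takes a Bregman proximal step along the average of its last $w$ hypergradient estimates. Their main theorem [4, Theorem 5.2] bounds its bilevel local regret by

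$$
BLR_w(T)\le O\Big(\frac Tw+V_{1,T}+\kappa_g^2H_{2,T}\Big). \tag{2}
$$

Here $V_{1,T}$ and $H_{2,T}$ measure the variation of the outer objectives and of the inner minimizers, and $\kappa_g$ is the inner condition number.

The original argument has three parts: (i) a descent inequality for the time-smoothed objective bounds the regret by the hypergradient errors; (ii) a discounted expansion bounds each error by earlier errors and earlier regret; and (iii) two absorption steps, which restrict the step size, resolve this circular dependence. Part (i) has a gap when $w>1$, described in Appendix C.

Our proof needs none of these parts. A window average of bounded vectors changes by $O(1/w)$ per round, and the iterates stay in a bounded set. Summation by parts therefore shows that the squared step lengths sum to $O(T/w)$. This does not use the accuracy of the estimates, so there is no circularity: the step lengths bound the inner error, which bounds the hypergradient error. We never use the values or the smoothness of $F_t$, and we prove all auxiliary estimates, including those that [4] imports.

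## 2 Related Work

In single-level online optimization, local regret is due to Hazan, Singh and Zhang [8]. Their analysis uses the fact that consecutive window averages of bounded losses differ by $O(1/w)$. We apply that observation to the linear functions defined by the stored hypergradients. Regret with gradients evaluated at past iterates comes from [1, 2]. The closest antecedent of our argument that we know is that of Aydore, Dicker and Foster [1], who telescope the steps of unsmoothed gradient descent at interior points and bound the result by the diameter. Summation by parts against the diameter is also familiar from dynamic regret analysis [15].

In offline bilevel optimization, the error of iterative differentiation is bounded in [7, 10], and the randomized Neumann series estimator is analyzed in [6]. Lemma A.2 is the standard argument of those works, arranged to cover both estimators. Bregman steps for bilevel problems were studied in [9], and the proximal inequalities of Lemma A.1 are from [5].

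In OBO, window-averaged methods were introduced in [14] and [12]. We follow [12] in splitting the inner error into the previous error, the outer movement and the drift of the minimizer. Regret without smoothing is studied in [13]. Jia, Wang and Chen [11] analyze OBBO for $w=1$. They also obtain variation-free bounds for a different algorithm and regret, both of which re-evaluate past objectives at the current point. The stored-gradient method of [3] is also measured at the current point, and its bound contains $V_{1,T}$ and a tracking term that is assumed to be sublinear. We know of no argument for (2) with general $w$ other than the one in [4].

## 3 Preliminaries

### 3.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a possibly random sequence $z=(z_t)_{t=1}^T$, extended by $z_t=0$ for $t\le0$, and a window $1\le w\le T$, let

$$
\bar z_t:=\frac1w\sum_{i=0}^{w-1}z_{t-i},\qquad \|z\|_T:=\Big(\sum_{t=1}^T\mathbb E\|z_t\|^2\Big)^{1/2}.
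$$

Since $\bar z$ is an average of shifts of $z$, we have $\|\bar z\|_T\le\|z\|_T$. The assumptions are those of [4], with the same labels, and hold for every $t$.

**Assumption A.** The maps $f_t$, $\nabla f_t$ and $\nabla g_t$ are Lipschitz with constants $\ell_{f,0}$, $\ell_{f,1}$ and $\ell_{g,1}$. The maps $\nabla^2_{\lambda,\beta}g_t$ and $\nabla^2_{\beta,\beta}g_t$ are $\ell_{g,2}$-Lipschitz.

**Assumption B.** The function $g_t(\lambda,\cdot)$ is $\mu_g$-strongly convex for each $\lambda\in\mathcal X$.

In the stochastic problem, A and B hold for each sample, which allows differentiation under the expectation.

**Assumption C.** The sample gradient $\nabla_\beta g_t(\lambda,\beta,\zeta)$ is unbiased, with variance at most $\sigma_{g_\beta}^2$. The estimator (7) below has variance at most $\sigma_f^2$ at each point.

**Assumption D.** The set $\mathcal X$ is closed and convex, with diameter at most $S$.

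**Assumption F.** The distance generating function $\phi_t$ is continuously differentiable and $\rho$-strongly convex. It may depend on everything observed before the outer step of round $t$.

We do not need Assumption E of [4], that $|F_t|\le Q$. As usual, $h$ is finite and lower semicontinuous on $\mathcal X$. Define

$$
\kappa_g:=\frac{\ell_{g,1}}{\mu_g},\qquad G:=(1+\kappa_g)\ell_{f,0},\qquad M:=(1+\kappa_g)c,\qquad c:=\ell_{f,1}+\frac{\ell_{f,0}\ell_{g,2}}{\mu_g},
$$

and the initial errors $\Delta_h:=h(\lambda_1)-\min_{\mathcal X}h$ and $\Delta_\beta:=\|\beta_1-\widehat\beta_1(\lambda_1)\|^2$.

The constants in $O(\cdot)$ may depend on the step sizes, the initial errors and the parameters in A, B, D and F. They do not depend on $T$, $w$, the variations or the variances. As in [4], a factor $\kappa_g^2$ in a rate records the square of a hypergradient constant, here $G^2$ or $M^2$. We also give every bound explicitly.

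### 3.2 Bregman Proximal Gradient

Let $\mathcal D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. For a step size $\alpha>0$ and a vector $v$, the proximal point and the generalized gradient at $\lambda_t$ are

$$
\lambda_t^+(v):=\arg\min_{\lambda\in\mathcal X}\Big\{\langle v,\lambda\rangle+h(\lambda)+\frac1\alpha\mathcal D_{\phi_t}(\lambda,\lambda_t)\Big\},\qquad \mathcal G_t(v):=\frac{\lambda_t-\lambda_t^+(v)}{\alpha}. \tag{3}
$$

In [4], $\mathcal G_t(v)$ is written $\mathcal G_{\mathcal X}(\lambda_t,v,\alpha)$.

### 3.3 Bilevel Local Regret

With $F_t=0$ for $t\le0$, the regret of [4] is

$$
BLR_w(T):=\sum_{t=1}^T\Big\|\mathcal G_t\Big(\frac1w\sum_{i=0}^{w-1}\nabla F_{t-i}(\lambda_{t-i})\Big)\Big\|^2. \tag{4}
$$

The two measures of variation are

$$
V_{1,T}:=\sum_{t=1}^T\sup_{\lambda\in\mathcal X}|F_{t+1}(\lambda)-F_t(\lambda)|,\qquad H_{2,T}:=\sum_{t=2}^T\sup_{\lambda\in\mathcal X}\|\widehat\beta_t(\lambda)-\widehat\beta_{t-1}(\lambda)\|^2 .
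$$

## 4 Online Bregman Bilevel Optimizers

### 4.1 Deterministic Algorithm (OBBO)

Within round $t$, write $b_t:=\widehat\beta_t(\lambda_t)$, $A(\beta):=\nabla^2_{\beta,\beta}g_t(\lambda_t,\beta)$ and $B(\beta):=\nabla^2_{\lambda,\beta}g_t(\lambda_t,\beta)$. Then $\mu_gI\preceq A\preceq\ell_{g,1}I$ and $\|B\|\le\ell_{g,1}$. Implicit differentiation of $\nabla_\beta g_t(\lambda,\widehat\beta_t(\lambda))=0$ gives

$$
\nabla F_t(\lambda_t)=\nabla_\lambda f_t(\lambda_t,b_t)+J_*\nabla_\beta f_t(\lambda_t,b_t),\qquad J_*:=\nabla\widehat\beta_t(\lambda_t)=-B(b_t)A(b_t)^{-1}. \tag{5}
$$

The bound $\|J_*\|\le\kappa_g$ holds at every point of $\mathcal X$, so $\widehat\beta_t$ is $\kappa_g$-Lipschitz.

Given a step $\gamma$ and points $z_0,\dots,z_n\in\mathbb R^{d_2}$, we approximate (5) by

$$
\begin{gathered}
U_t(\gamma;z_0,\dots,z_n):=\nabla_\lambda f_t(\lambda_t,z_n)+J_n\nabla_\beta f_t(\lambda_t,z_n),\\
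J_0:=0,\qquad J_{k+1}:=J_k\big(I-\gamma A(z_k)\big)-\gamma B(z_k).
\end{gathered} \tag{6}
$$

When the $z_k$ are gradient descent iterates, this is the chain rule through the inner loop. Unrolling the recursion gives the estimator in [4, equation (10)].

**Algorithm 1 (OBBO [4]).** Start from $\lambda_1\in\mathcal X$ and $\beta_1\in\mathbb R^{d_2}$. For $t=1,\dots,T$:

1. Set $\omega_t^0=\beta_t$ and $\omega_t^{k+1}=\omega_t^k-\eta\nabla_\beta g_t(\lambda_t,\omega_t^k)$ for $0\le k<K$. Set $\beta_{t+1}=\omega_t^K$.
2. Store $u_t=U_t(\eta;\omega_t^0,\dots,\omega_t^K)$.
3. Set $\lambda_{t+1}=\lambda_t^+(\bar u_t)$.

Put $q:=1-\eta\mu_g$. If $0<\eta\le2/(\ell_{g,1}+\mu_g)$, then $\|I-\eta A\|\le q$. Each exact inner step is then a $q$-contraction with fixed point $b_t$.

### 4.2 Stochastic Algorithm (SOBBO)

**Algorithm 2 (SOBBO [4]).** In step 1, replace each gradient by the mean of $s$ fresh sample gradients. In step 2, draw independent samples $\epsilon,\zeta^0,\dots,\zeta^{m-1}$ and an independent uniform index $\widetilde m\in\{0,\dots,m-1\}$, and store

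$$
u_t=\nabla_\lambda f_t(\epsilon)-\nabla^2_{\lambda,\beta}g_t(\zeta^0)\Bigg[\frac m{\ell_{g,1}}\prod_{j=1}^{\widetilde m}\Big(I-\frac{\nabla^2_{\beta,\beta}g_t(\zeta^j)}{\ell_{g,1}}\Big)\Bigg]\nabla_\beta f_t(\epsilon), \tag{7}
$$

with all derivatives taken at $(\lambda_t,\beta_{t+1})$. Step 3 is unchanged.

Let $\mathbb E_t$ denote expectation given everything that precedes these draws. The bracket in (7) has conditional mean $\ell_{g,1}^{-1}\sum_{j<m}(I-A(\beta_{t+1})/\ell_{g,1})^j$. By independence,

$$
\mathbb E_tu_t=U_t(1/\ell_{g,1};z_0,\dots,z_m)\qquad\text{with }z_0=\dots=z_m=\beta_{t+1}. \tag{8}
$$

## 5 Bilevel Local Regret Minimization

### 5.1 OBBO Regret

The main step is a bound on the movement of the outer iterates. It holds for arbitrary vectors $u_t$, whether or not they approximate a gradient.

**Lemma 5.1.** *Under Assumptions D and F, let $\alpha>0$, let $u_1,\dots,u_T$ be any vectors, and let $\lambda_{t+1}=\lambda_t^+(\bar u_t)$. Then*

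$$
\sum_{t=1}^T\|\lambda_{t+1}-\lambda_t\|^2\le\frac\alpha\rho\Big(\frac{2S}w\sum_{t=1}^T\|u_t\|+\Delta_h\Big).
$$

The estimates of OBBO have norm at most $G$, so its movement is $O(T/w)$. This leads to the main theorem.

**Theorem 5.2.** *Under Assumptions A, B, D and F, run OBBO with $0<\eta<1/\ell_{g,1}$, any $\alpha>0$, and an integer $K\ge1+\log T/\log(1/q)$. Put $P_0:=\frac\alpha\rho\big(\frac{2GST}w+\Delta_h\big)$. Then*

$$
BLR_w(T)\le\frac{2P_0}{\alpha^2}+\frac{32M^2\big(\Delta_\beta+\kappa_g^2P_0+H_{2,T}\big)+8G^2}{\rho^2T}=O\Big(\frac Tw+\frac{\kappa_g^2H_{2,T}}T\Big). \tag{9}
$$

*In particular, (2) holds.*

The hypotheses cover every parameter choice allowed in [4, Theorem 5.2]. The regret is sublinear whenever $w\to\infty$ and $H_{2,T}=o(T^2)$, with no condition on $V_{1,T}$.

### 5.2 SOBBO Regret

Lemma 5.1 holds on every sample path, so it also controls the expected movement

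$$
P:=\sum_{t=1}^T\mathbb E\|\lambda_{t+1}-\lambda_t\|^2 .
$$

The next lemma bounds the inner error in terms of $P$. Let $\theta:=q^K/(1-q^K)$, which is at most $1/(\eta\mu_g)$.

**Lemma 5.3.** *Under Assumptions A–D and F, run SOBBO with $0<\eta\le2/(\ell_{g,1}+\mu_g)$ and $K\ge1$. Then*

$$
\sum_{t=1}^T\mathbb E\|\beta_{t+1}-b_t\|^2\le3\theta^2\big(\Delta_\beta+\kappa_g^2P+H_{2,T}\big)+\frac{\eta\sigma_{g_\beta}^2T}{\mu_gs}.
$$

**Theorem 5.4.** *In the setting of Lemma 5.3, let $s=w$ and choose $m\ge1$ with $(1-1/\kappa_g)^m\le1/w$. Put $P_\sigma:=\frac\alpha\rho\big(\frac{2(G+\sigma_f)ST}w+\Delta_h\big)$. Then, for every $\alpha>0$,*

$$
\mathbb E\,BLR_w(T)\le\frac{2P_\sigma}{\alpha^2}+\frac{6T}{\rho^2w}\Big(G^2+\sigma_f^2+\frac{\eta M^2\sigma_{g_\beta}^2}{\mu_g}\Big)+\frac{18\theta^2M^2}{\rho^2}\big(\Delta_\beta+\kappa_g^2P_\sigma+H_{2,T}\big). \tag{10}
$$

*In particular, for $\alpha\theta\kappa_g^2\le\rho$,*

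$$
\mathbb E\,BLR_w(T)\le O\Big(\frac Tw\big(1+\kappa_g^2+\sigma_f^2+\kappa_g^2\sigma_{g_\beta}^2\big)+\kappa_g^2H_{2,T}\Big). \tag{11}
$$

This is the rate of [4, Theorem 5.4] with $V_{1,T}$ removed. Appendix C.2 checks that the parameters chosen there satisfy our conditions.

## 6 Conclusions

The regret bounds for OBBO and SOBBO follow from one fact: proximal steps along a slowly changing direction in a bounded set are short on average. Because this is proved before any error analysis, the inner and outer levels can be treated one after the other. The proof also shows that (4) can be small for outer objectives that vary arbitrarily, so small regret in this sense should not by itself be read as tracking of the individual problems (1).

## Appendix A. Preliminary Lemmas

Both lemmas in this section are standard. We include their proofs for completeness.

**Lemma A.1** (cf. [5]). *For all $v,v'$, with $y:=\lambda_t^+(v)$,*

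$$
\frac\rho\alpha\|\lambda_t-y\|^2\le\langle v,\lambda_t-y\rangle+h(\lambda_t)-h(y),\qquad \|\mathcal G_t(v)-\mathcal G_t(v')\|\le\frac{\|v-v'\|}\rho.
$$

*Proof.* Optimality in (3) says that, for all $x\in\mathcal X$,

$$
\tfrac1\alpha\langle\nabla\phi_t(\lambda_t)-\nabla\phi_t(y),x-y\rangle\le\langle v,x-y\rangle+h(x)-h(y).
$$

Taking $x=\lambda_t$ and using strong convexity gives the first claim. For the second, take $x=y':=\lambda_t^+(v')$ and add the same inequality with $v$ and $v'$ exchanged. This gives $\frac\rho\alpha\|y-y'\|^2\le\langle v-v',y'-y\rangle$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2** (cf. [6, 7, 10]). *Let $0<\gamma\le1/\ell_{g,1}$, $p:=1-\gamma\mu_g$ and $U:=U_t(\gamma;z_0,\dots,z_n)$. Then $\|U\|\le G$ and*

$$
\|U-\nabla F_t(\lambda_t)\|\le(1+\kappa_g)\Big(\ell_{f,1}\|z_n-b_t\|+\ell_{f,0}\ell_{g,2}\,\gamma\sum_{k=0}^{n-1}p^{n-1-k}\|z_k-b_t\|\Big)+Gp^n.
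$$

*Proof.* Since $\|J_{k+1}\|\le p\|J_k\|+\gamma\ell_{g,1}$, induction gives $\|J_k\|\le\kappa_g$. Hence $\|U\|\le G$, and subtracting (5) from (6) gives

$$
\|U-\nabla F_t(\lambda_t)\|\le(1+\kappa_g)\ell_{f,1}\|z_n-b_t\|+\ell_{f,0}\|J_n-J_*\|.
$$

The recursion in (6) can be written as

$$
J_{k+1}-J_*=(J_k-J_*)\big(I-\gamma A(z_k)\big)-\gamma\big(J_*A(z_k)+B(z_k)\big).
$$

The map $J_*A(\cdot)+B(\cdot)$ vanishes at $b_t$ and is $(1+\kappa_g)\ell_{g,2}$-Lipschitz. Therefore

$$
\|J_{k+1}-J_*\|\le p\|J_k-J_*\|+\gamma(1+\kappa_g)\ell_{g,2}\|z_k-b_t\|.
$$

Iterating from $\|J_0-J_*\|\le\kappa_g$ proves the claim. ∎

## Appendix B. Proof of Main Results

### B.1 Deterministic Setting

*Proof of Lemma 5.1.* Sum the first inequality of Lemma A.1 with $v=\bar u_t$, and then sum by parts using $\bar u_0=0$:

$$
\frac\rho\alpha\sum_{t=1}^T\|\lambda_{t+1}-\lambda_t\|^2-\Delta_h\le\sum_{t=1}^T\langle\bar u_t,\lambda_t-\lambda_{t+1}\rangle=\sum_{t=1}^T\langle\bar u_t-\bar u_{t-1},\lambda_t-\lambda_{T+1}\rangle .
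$$

Since $\bar u_t-\bar u_{t-1}=(u_t-u_{t-w})/w$ and $\|\lambda_t-\lambda_{T+1}\|\le S$, the right side is at most $\frac{2S}w\sum_t\|u_t\|$. ∎

We next record two triangle inequalities that hold for both algorithms. Let $P$ be the movement defined in Section 5.2, and set

$$
e_t:=u_t-\nabla F_t(\lambda_t),\qquad \delta_t:=\|\beta_t-b_t\|,\qquad r_t:=\|\beta_{t+1}-b_t\|.
$$

The argument of $\mathcal G_t$ in (4) is $\bar u_t-\bar e_t$, and $\mathcal G_t(\bar u_t)=(\lambda_t-\lambda_{t+1})/\alpha$. The second inequality of Lemma A.1 thus gives

$$
\mathbb E\,BLR_w(T)\le\frac{2P}{\alpha^2}+\frac2{\rho^2}\|\bar e\|_T^2. \tag{12}
$$

For $t\ge2$, the Lipschitz bound on $\widehat\beta_t$ gives

$$
\delta_t\le r_{t-1}+\|\widehat\beta_{t-1}(\lambda_{t-1})-\widehat\beta_t(\lambda_{t-1})\|+\kappa_g\|\lambda_{t-1}-\lambda_t\|.
$$

Taking $\|\cdot\|_T$ and including the term $t=1$, we get

$$
\|\delta\|_T\le\|r\|_T+\Gamma,\qquad\Gamma:=\sqrt{\Delta_\beta}+\kappa_g\sqrt P+\sqrt{H_{2,T}}. \tag{13}
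$$

*Proof of Theorem 5.2.* Lemma A.2 gives $\|u_t\|\le G$, so $P\le P_0$ by Lemma 5.1.

The choice of $K$ means that $q^{K-1}\le1/T$, and contraction gives $\|\omega_t^k-b_t\|\le q^k\delta_t$. For $T\ge2$ we therefore have $r_t\le\delta_t/2$, so (13) yields $\|\delta\|_T\le2\Gamma$. This bound is trivial for $T=1$.

By the AM–GM inequality, $Kq^{(K-1)/2}\le\sum_{k<K}q^k\le1/(\eta\mu_g)$. Lemma A.2 now gives

$$
\|e_t\|\le(1+\kappa_g)\big(\ell_{f,1}q^K+\ell_{f,0}\ell_{g,2}\,\eta Kq^{K-1}\big)\delta_t+Gq^K\le\frac{M\delta_t}{\sqrt T}+\frac GT.
$$

Hence

$$
\|\bar e\|_T^2\le\|e\|_T^2\le\frac{(2M\Gamma+G)^2}T\le\frac{16M^2(\Delta_\beta+\kappa_g^2P_0+H_{2,T})+4G^2}T.
$$

Substituting in (12) proves (9). ∎

### B.2 Stochastic Setting

*Proof of Lemma 5.3.* Each inner step is a $q$-contraction plus conditionally centered noise, so

$$
\mathbb E\|\omega_t^{k+1}-b_t\|^2\le q^2\,\mathbb E\|\omega_t^k-b_t\|^2+\eta^2\sigma_{g_\beta}^2/s.
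$$

In particular, all these second moments are finite. Put $a:=q^K$ and $N:=\eta\sigma_{g_\beta}^2T/(\mu_gs)$. Iterate over $k$, use $\sum_{k<K}q^{2k}\le(1-a)/(\eta\mu_g)$, and sum over $t$. With (13) and Young's inequality, this gives

$$
\|r\|_T^2\le a^2\big(\|r\|_T+\Gamma\big)^2+(1-a)N\le a\|r\|_T^2+\frac{a^2\Gamma^2}{1-a}+(1-a)N.
$$

Thus $\|r\|_T^2\le\theta^2\Gamma^2+N$. Finally, $\Gamma^2\le3(\Delta_\beta+\kappa_g^2P+H_{2,T})$. ∎

*Proof of Theorem 5.4.* Apply Lemma A.2 to (8). Since $\gamma\sum_{j\ge0}p^j=1/\mu_g$ and $p^m\le1/w$,

$$
\|\mathbb E_tu_t\|\le G,\qquad\|\mathbb E_tu_t-\nabla F_t(\lambda_t)\|\le Mr_t+G/w.
$$

The vectors $\xi_t:=u_t-\mathbb E_tu_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le\sigma_f^2$. Hence $\mathbb E\|u_t\|\le G+\sigma_f$, and Lemma 5.1 gives $P\le P_\sigma$. Orthogonality of the $\xi_t$ gives $\mathbb E\|\bar\xi_t\|^2\le\sigma_f^2/w$, so

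$$
\|\bar e\|_T\le\|\bar\xi\|_T+\|e-\xi\|_T\le\sigma_f\sqrt{T/w}+M\|r\|_T+G\sqrt{T}/w.
$$

It follows that $\|\bar e\|_T^2\le3(\sigma_f^2+G^2)T/w+3M^2\|r\|_T^2$. Inserting Lemma 5.3 and substituting in (12) proves (10).

If $\alpha\theta\kappa_g^2\le\rho$, then $M\le2c\kappa_g$ shows that the two terms containing $P_\sigma$ sum to at most $(2+72c^2)P_\sigma/\alpha^2$. The inequality $G+\sigma_f\le1+G^2+\sigma_f^2$ then gives (11). ∎

## Appendix C. Bilevel Local Regret Comparison

This section compares our constants and hypotheses with those of [4]. The proofs above do not depend on it.

### C.1 OBBO

The coefficient of $H_{2,T}$ in (9) is at most $32/\rho^2$ once $T\ge M^2$. For $T<M^2$, the bound $\|e_t\|\le2G$ makes the last term of (12) at most the constant $8G^2M^2/\rho^2$. Thus the term $\kappa_g^2H_{2,T}$ in (2) is justified however one counts powers of $\kappa_g$ in $M$.

Our coefficient of $T/w$ is of order $GS/(\alpha\rho)$. The explicit form of (2) in the appendix of [4, Theorem C.3] has $128Q/(\alpha\rho)$ instead, and does not involve $S$. Its derivation bounds $F_{t-i}(\lambda_{t+1-i})-F_{t-i}(\lambda_{t-i})$ by a Taylor estimate in the increment $\lambda_{t+1}-\lambda_t$. Smoothness supplies that estimate for the increment $\lambda_{t+1-i}-\lambda_{t-i}$, which is in general different when $i\ge1$. The following example shows that the explicit form is false, and that the constant in (2) must depend on $S$.

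**Proposition C.1.** *Let $\alpha w\ge16$ and $T\ge w$. There is an instance with $\ell_{f,0}=\ell_{f,1}=\ell_{g,1}=\mu_g=\rho=Q=1$, $h=0$, $\ell_{g,2}=\Delta_\beta=H_{2,T}=0$, $V_{1,T}\le2w$ and $S=2\alpha w$, on which OBBO has*

$$
BLR_w(T)\ge\frac4{\pi^2}(T-w+1).
$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $z:=e^{\mathrm i\pi/w}$, $v_t:=z^t$ for $t\ge1$, and $R:=2\alpha/(w|1-z|^2)$. Since $2/w\le|1-z|\le\pi/w$, we have $\pi\le R\le\alpha w/2$. For $t\ge w$, summing a geometric series gives

$$
\bar v_t=\frac{2z^t}{w(1-z^{-1})}=\frac{Rz^t-Rz^{t+1}}\alpha,\qquad|\bar v_t|\ge\frac2\pi.
$$

Set $x_t:=Rz^t$ for $t\ge w$, and define $x_t:=x_{t+1}+\alpha\bar v_t$ backwards for $1\le t<w$. Then $x_{t+1}=x_t-\alpha\bar v_t$ for all $t$. Since $|\bar v_t|\le t/w$, every $x_t$ lies in the disc $\mathcal X:=\{|\lambda|\le\alpha w\}$.

Let $\psi(y)=\sin y$ for $|y|\le\pi/2$ and $\psi(y)=\operatorname{sign}y$ otherwise. Take $\phi_t=\frac12\|\cdot\|^2$, $g_t=\frac12\beta^2$, $\beta_1=0$, $\lambda_1=x_1$, and

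$$
f_t(\lambda,\beta)=F_t(\lambda)=\begin{cases}\sin\langle v_t,\lambda-x_t\rangle,&t<w,\\ \psi(|\lambda|-R),&t\ge w.\end{cases}
$$

These functions are $C^1$, bounded by $1$ and $1$-Lipschitz. Their gradients are also $1$-Lipschitz. For the radial function, this holds because its Hessian has eigenvalues $\psi''$ and $\psi'/|\lambda|$ almost everywhere, and it is constant on $|\lambda|\le\pi/2$. The objective does not change after round $w$, so $V_{1,T}\le2w$.

The estimates of OBBO are exact here, and $\nabla F_t(x_t)=v_t$. By induction, $\lambda_t=x_t$ and $u_t=v_t$. Hence $BLR_w(T)=\sum_t|\bar v_t|^2$, which proves the claim. ∎

Take $\eta=1/2$, $\alpha=1/8$ and $T=w^2$. The step size conditions of [4] hold for large $w$: their first upper limit on $\alpha$ is $3/16$, and their second tends to infinity with $T$. The regret is of order $w^2$, whereas $T/w+V_{1,T}+\kappa_g^2H_{2,T}\le3w$. So no constant independent of $S$ is possible in (2). On the same instances, the leading term $4GST/(\alpha\rho w)$ of (9) equals $16T$ and is sharp up to a numerical factor.

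### C.2 SOBBO

Let $x:=\eta\ell_{g,1}\mu_g/(\ell_{g,1}+\mu_g)$. The step size in [4, Theorem 5.4] satisfies

$$
\alpha^2\le\frac{\rho^2(1-\nu)}{72\kappa_g^4C_{\mu_g}},\qquad\nu:=(1-x)(1-2x)^{K-1},\qquad C_{\mu_g}:=1+\frac1x.
$$

Since $1-2x-q^2=\eta\mu_g^2\big(\frac2{\ell_{g,1}+\mu_g}-\eta\big)\ge0$, we have $\nu\ge q^{2K}$, and so $1-\nu\le2(1-q^K)$. Also $C_{\mu_g}\ge1/(\eta\mu_g)\ge1/(1-q^K)$. Together these give

$$
\theta^2\le\frac{2C_{\mu_g}}{1-\nu}.
$$

That step size therefore satisfies $\alpha\theta\kappa_g^2\le\rho/6$. Moreover, the factor $\theta^2$ hidden in (11) is at most twice the factor $C_{\mu_g}/(1-\nu)$ hidden in [4]. Our $M$ is the constant $M_f$ of [4, Lemma A.7]. The stochastic analysis there counts it as $\kappa_g$, and (11) follows that convention, while (10) shows the full dependence.

Finally, the formula for $m$ printed in [4] has a negative denominator. With the sign corrected, it reads $m=1+\log w/\log\big((1-1/\kappa_g)^{-1}\big)$. Rounded up, this satisfies $(1-1/\kappa_g)^m\le1/w$, as Theorem 5.4 requires.
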